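\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{{\mathsf T}}
\newcommand{\her}{{\mathsf H}}
\newcommand{\Hinf}{{\mathcal{H}_\infty}}
\newcommand{\bT}{{\mathbf{T}}}
\newcommand{\cK}{{\mathcal{K}}}
\newcommand{\cE}{{\mathcal{E}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Log}{Log}

\begin{document}

\title{\bf Policy Optimization in Robust Control:\\ Exponentially Small Subgradient Steps Can Destabilize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

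\begin{abstract}
The convergence rate of Watanabe, Liao and Zheng for the subgradient method in discrete-time static output-feedback $\Hinf$ control assumes that the cost stays bounded along the iterates. We study how small the steps must be for this to hold. For each $d$, we construct a lightly damped two-input plant of order $O(d)$ whose cost has Lipschitz and weak convexity bounds independent of $d$ on every sublevel set. With subgradients computed at a peak frequency, the method destabilizes this plant from every stabilizing gain, including an optimal one, under every step-size rule with steps at least $(5/6)^d$. Conversely, for $n$ states and $N$ gain entries, steps below $(2n)^{-O(N)}$ preserve stability, up to factors polynomial in the constants and the radius of a sublevel set. The exponent is thus sharp up to a logarithm when $n=O(N)$. If the constants and the initial cost are bounded but the dimension is not, a prescribed schedule can be scaled to preserve stability uniformly if and only if it is square summable.
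\end{abstract}

\section{Introduction}

Direct search over feedback gains is a standard approach to $\Hinf$ synthesis \cite{AN}, and its complexity has recently received much attention \cite{GH,GK,WLZ,WT}. Any such search must keep the gain stabilizing, because the cost is undefined otherwise. For a smooth cost such as that of LQR, a short gradient step decreases the cost, and stability follows \cite{Fazel}. The $\Hinf$ cost is nonsmooth, and a subgradient step may increase it.

Watanabe, Liao and Zheng \cite{WLZ} proved that the static output-feedback $\Hinf$ cost is weakly convex on convex subsets of its sublevel sets. They deduced that the subgradient method finds an $\epsilon$-stationary point in $O(\epsilon^{-4})$ iterations, a rate now known to be optimal for general weakly convex functions \cite{LP}. Their theorem assumes that the cost remains bounded along the run. They observe that small steps usually achieve this in experiments, but that no guarantee is available \cite[Rem.~2]{WLZ}.

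The closest results on this question are due to Josz and Lai. For each locally Lipschitz coercive tame function on $\RR^N$, sufficiently small constant steps keep the function values bounded \cite{JL1}. The threshold there is not quantified. They also showed that oscillation can drive the iterates out of a neighborhood of a non-strict local minimum \cite{JL2}. Pathological dynamics with vanishing steps are constructed in \cite{RZ}. In state-feedback $\Hinf$ control, a zeroth-order proximal method is known to keep its iterates feasible \cite{WT}, and a game-based policy gradient method can diverge \cite{Lee}. To our knowledge, no earlier work gives the size of the threshold for the subgradient method, or decides whether the Lipschitz and weak convexity constants control it.

We show that these constants do not control it. Our contributions are as follows.
\begin{enumerate}
\item \textbf{Destabilization by exponentially small steps.} We construct a plant of order $O(d)$ whose optimal cost, Lipschitz constants and weak convexity constants are bounded independently of $d$, and whose stabilizing set has radius $O(\sqrt d)$. With the usual peak-frequency subgradients, every run with steps at least $(5/6)^d$ loses stability (Theorem~\ref{thm:main}). The steps may be chosen adaptively.
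\item \textbf{A nearly matching guarantee.} For $n_x$ states and $N$ gain entries, steps below $(2n_x)^{-O(N)}$, times an explicit factor determined by a sublevel set, preserve stability forever (Theorem~\ref{thm:safe}).
\item \textbf{The dimension-free condition.} A small value of $\sum_t\alpha_t^2$ suffices in every dimension. Every prescribed schedule with $\sum_t\alpha_t^2\ge1$ destabilizes some plant with bounded constants (Theorem~\ref{thm:budget}). For the steps $\beta/\sqrt{T+1}$ of \cite{WLZ}, the boundedness assumption is therefore redundant for small $\beta$, and can fail for every $T$ when $\beta\ge1$.
\end{enumerate}
We normalize the cost function, as the bound in \cite{WLZ} does, and not the conditioning of the plant. Our examples are lightly damped and have a small disturbance matrix; see Remark~\ref{rem:scope}.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:lower} presents the examples, and Section~\ref{sec:upper} presents the guarantees. Section~\ref{sec:concl} concludes. Two technical lemmas are proved in the appendix.

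\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{$\Hinf$ optimization and the subgradient method}

We use the setting of \cite{WLZ}. A plant consists of a system
\[
x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=Cx_t,
\]
with $n_x$ states, $n_u$ inputs and $n_y$ outputs, and of weights $Q,R$. The policy $u_t=Ky_t$ has $N:=n_un_y$ parameters. Let $\cK$ be the set of $K$ for which $A_K:=A+BKC$ is Schur stable.

\begin{assumption}\label{as}
The matrices $B_w$ and $C$ have full row rank, $Q\succ0$, $R\succ0$, and $\cK\ne\emptyset$.
\end{assumption}

For $K\in\cK$, the cost is $J(K)=\max_\omega\sigma_{\max}(\bT(K,\omega))$, where
\[
\bT(K,\omega)=\begin{bmatrix}Q^{1/2}\\R^{1/2}KC\end{bmatrix}(e^{j\omega}I-A_K)^{-1}B_w .
\]
We set $J=\infty$ outside $\cK$ and $J^\star=\min J$. The cost is locally Lipschitz on $\cK$. Each sublevel set $\cK_\nu=\{J\le\nu\}$ is compact, and there is $m>0$ such that $J$ is $m$-weakly convex, that is, $J+\frac m2\|\cdot\|_F^2$ is convex, on every convex subset of $\cK_\nu$ \cite[Lem.~1, Th.~1]{WLZ}.

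With $\partial J$ the Clarke subdifferential, the subgradient method is
\begin{equation}\label{eq:sg}
K_{t+1}=K_t-\alpha_tG_t,\qquad G_t\in\partial J(K_t),\quad\alpha_t>0 .
\end{equation}
A subgradient is normally computed as follows \cite{AN}. Find a frequency $\omega$ and unit vectors $a,b$ with $\re(a^\her\bT(K,\omega)b)=J(K)$, and differentiate the left-hand side in $K$. We call the result a \emph{peak subgradient}. It belongs to $\partial J(K)$, and it equals $\nabla J(K)$ wherever $J$ is differentiable.

\subsection{Problem statement}

The analysis of \eqref{eq:sg} in \cite{WLZ} rests on a subgradient bound and a weak convexity constant. We bound both on all sublevel sets at once.

\begin{definition}[Regular plants]
A plant satisfying Assumption~\ref{as} is \emph{$\kappa$-regular} if, for every $\nu>0$, all subgradients of $J$ on $\cK_\nu$ have norm at most $\kappa\nu^2$, and $J$ is $\kappa\nu^2$-weakly convex on every convex subset of $\cK_\nu$.
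\end{definition}

The growth $\nu^2$ is that of the slope of $k\mapsto1/k$ near zero, and it already occurs for scalar plants. Regularity rules out a steep barrier at the boundary of $\cK$ that a short step could cross from a gain of moderate cost. We ask two questions.
\begin{enumerate}
\item In a given dimension, how small must the steps be to keep \eqref{eq:sg} in $\cK$ on all regular plants?
\item Which schedules do so in all dimensions?
\end{enumerate}

\section{Loss of Stability under Small Steps}\label{sec:lower}

We state the two examples, introduce a tool for building plants with a prescribed cost, and then give the proofs.

\subsection{Main results}

\begin{theorem}[Exponentially small steps]\label{thm:main}
There is an absolute constant $\kappa_0$ such that, for each integer $d\ge2$, there is a $\kappa_0$-regular plant with $Q=I$, $R=I$,
\begin{gather*}
n_u=2,\qquad n_y=2d+5,\qquad n_x\le\kappa_0d,\\
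1\le J^\star\le\kappa_0,\qquad \sup\nolimits_{K\in\cK}\|K\|_F\le\kappa_0\sqrt d,
\end{gather*}
and the following property. For every $K_0\in\cK$, every choice of peak subgradients, and all step sizes $\alpha_t\ge(5/6)^d$, the method \eqref{eq:sg} produces a gain $K_t\notin\cK$ with $t\le\kappa_04^d$.
\end{theorem}

In particular, a safeguard that only adjusts the step size must use steps below $(5/6)^d$. With small steps the failure is also slow to appear. If $J(K_0)\le\kappa_0$ and $\alpha_t=\alpha$, Theorem~\ref{thm:safe} below shows that the cost stays at most $J(K_0)+1$ for $\Omega(\alpha^{-2})$ iterations.

If the plant may depend on the schedule and have large order, then $\lceil\alpha^{-2}\rceil$ iterations are enough to lose stability.

\begin{theorem}[Prescribed schedules]\label{thm:budget}
Let $\alpha_0,\dots,\alpha_T>0$ satisfy $\sum_t\alpha_t^2\ge1$. There are a $25$-regular plant and a gain $K_0$ with $\frac12\le J(K_0)\le2$ such that \eqref{eq:sg} produces $K_t\notin\cK$ for some $t\le T+1$. The subgradient is unique at all earlier iterates.
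\end{theorem}

\begin{remark}[Scope]\label{rem:scope}
Some restriction on subgradients is needed in Theorem~\ref{thm:main}, since $G=0$ is a Clarke subgradient at an optimal gain. In both theorems $B_w=\tau^3I$, and some poles are within $O(\tau^3)$ of the unit circle. Here $\tau$ is small, depends on the instance, and is not estimated. The iteration sees the plant only through $J$, whose constants are uniform in $\tau$. The theorems do not, however, exclude a threshold that also depends on $\sigma_{\min}(B_w)$.
\end{remark}

\subsection{Plants with a prescribed cost}

Call $p:\RR^{n_u\times n_y}\to\RR$ \emph{admissible} if
\begin{equation}\label{eq:adm}
p(K)=c+v^\tr Ku'+v'^\tr Ku+v^\tr KSKu
\end{equation}
for a real scalar $c$, real vectors $u,u',v,v'$ and a real matrix $S$. Equivalently, $p$ is a biaffine function of the pair $(K^\tr v,Ku)$. In a minimum of finitely many functions, we call each function a \emph{branch}, and call it \emph{active} where it attains the minimum.

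\begin{lemma}[Realization]\label{lem:real}
Let $p_1,\dots,p_M$ be admissible and let $\mu=\min_ip_i$. Suppose that $\Omega=\{\mu\ge0\}$ is compact and that $\mu$ is positive somewhere. Let $\BB$ be a closed ball with $\Omega$ in its interior. For all small $\tau>0$ there are a plant satisfying Assumption~\ref{as}, with $Q=I$, $R=I$, $B_w=\tau^3I$ and $n_x=2M+n_u(2M+8N)$, and functions $p_i^\tau$ with $p_i^\tau\to p_i$ in $C^2(\BB)$ as $\tau\to0$, such that the following hold for $\mu^\tau=\min_ip_i^\tau$.
\begin{enumerate}
\item $\cK=\{K\in\BB\mid\mu^\tau(K)>0\}$, and $J=1/\mu^\tau$ on $\cK$.
\item Every peak subgradient at $K$ equals $-J(K)^2\nabla p_i^\tau(K)$ for an active branch $p_i^\tau$.
\item Any given neighborhood of $\Omega$ contains $\cK$ for small $\tau$. If $\|\nabla p_i\|_F<\kappa$ and $\|\nabla^2p_i\|_{\rm op}<\kappa$ on $\Omega$ for all $i$, then the plant is $\kappa$-regular for small $\tau$.
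\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:real}. Hardness proofs for output feedback also encode constraints in $\cK$ \cite{Liu}; here we must control the cost and its derivatives as well. For these plants, \eqref{eq:sg} with peak subgradients reads
\begin{equation}\label{eq:asc}
K_{t+1}=K_t+\eta_t\nabla p_i^\tau(K_t),\qquad\eta_t=\alpha_tJ(K_t)^2,
\end{equation}
where $p_i^\tau$ is active at $K_t$.

\subsection{Proof of Theorem~\ref{thm:main}}

The example works like a motor that lifts a load through a gear train. The oscillation of the method makes a planar variable $h$ trace small loops of one orientation. The area they sweep turns a unit complex number $z_0$. The relations $z_{k-1}\approx z_k^2$ halve this rotation $d$ times, and the last variable sets the cost, which is roughly proportional to $1/\re z_d$. The cost then resists the rotation only with an exponentially small force. Turning oscillation into rotation through swept area is an idea from nonholonomic control \cite{Br}. The doubling chain is modeled on Nesterov's Chebyshev--Rosenbrock functions \cite{GO}. As in \cite{JL2}, instability is certified by a function that increases at every step.

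Throughout, $\delta>0$ is a sufficiently small absolute constant. Constants in $O(\cdot)$ depend on neither $d$ nor $\delta$. Put
\[
\lambda=2/3,\qquad\gamma=\lambda^{d/2}\le(5/6)^d,
\]
and write $\langle g,w\rangle=\re(\bar gw)$ for complex $g,w$.

\emph{Step 1: the branches.} We name the entries of $K\in\RR^{2\times(2d+5)}$ as follows. Let $h=K_{11}+jK_{21}$ and $z_{-1}=K_{12}+jK_{22}$. The rest of the first row consists of a real number $s$ and the real and imaginary parts of $z_0,\dots,z_d$. The rest of the second row is $f_1,\dots,f_{2d+3}$. Define
\begin{gather*}
w=\bar z_0h=a+jb,\qquad q=a+b,\\
r_*=\langle z_{-1},z_0\rangle-1,\qquad r_0=z_{-1}-z_0,\\
r_k=z_{k-1}-z_k^2\quad(1\le k\le d).
\end{gather*}
Let $g_1=1$, $g_2=j$ and $g_3=-2-j$. Then $\langle g_1,w\rangle=a$, $\langle g_2,w\rangle=q-a$ and $\langle g_3,w\rangle=-q-a$. The larger of the last two is
\[
V:=|q|-a .
\]
The branches are all functions $p^\circ+s$ and $p^\circ-s$, where $p^\circ$ is one of the following.
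\begin{itemize}
\item \emph{Motor terms:} $\delta^2\re z_d-\langle g_1,w\rangle$, and $\delta^2\re z_d-\gamma\langle g_i,w\rangle$ for $i=2,3$.
\item \emph{Walls:} $\delta-\phi$, where $\phi$ is $\langle\sigma,r_k\rangle$ with $\sigma^8=1$ and $0\le k\le d$, or $\pm r_*$, or $\pm f_l$, or $\langle g_i,w\rangle$ with $i=2,3$.
\end{itemize}
There are $O(d)$ branches, and each is admissible with $v=(1,0)^\tr$. Indeed, for a branch involving $h$, $z_{-1}$ or $f_l$, let $Ku$ be the column containing that variable. For $k\ge1$, the indefinite form $\langle\sigma,z_k^2\rangle$ is a product of two real linear forms in the first row, and one of them is the first entry of $Ku$ for a suitable $u$.

\emph{Step 2: the set $\Omega$.} We have $\mu=\min p^\circ-|s|$. On $\Omega$, the walls give
\[
|r_k|\le\frac{\delta}{\cos(\pi/8)}<1.09\,\delta,\qquad |r_*|,\ |f_l|,\ V\le\delta .
\]
From $|z_0|^2-1=r_*-\langle r_0,z_0\rangle$ and $z_k^2=z_{k-1}-r_k$, induction gives $\bigl||z_k|-1\bigr|\le2\delta$ for $0\le k\le d$. Also $|z_{-1}|=1+O(\delta)$. The motor terms give
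\begin{equation}\label{eq:om}
\mu+|s|+\max\{a,\gamma V\}\le\delta^2\re z_d<2\delta^2 .
\end{equation}
All three summands are nonnegative, because $V>0$ when $a<0$. Hence $\re z_d\ge0$ and $a<2\delta^2$. With $V\le\delta$, this gives $|w|=O(\delta)$. An active wall is no larger than the motor terms, so it satisfies
\begin{equation}\label{eq:act}
\delta-2\delta^2\le\phi\le\delta .
\end{equation}
Thus $\Omega$ is compact, $\|K\|_F=O(\sqrt d)$ on $\Omega$, and the branches have gradients and Hessians of norm $O(1)$ there. At the point with all $z_k=1$ and all other variables zero, $\mu=\delta^2$. So Lemma~\ref{lem:real} applies.

\emph{Step 3: an increasing function.} With $\Log$ the principal logarithm, let
\[
e_*=\log|z_{-1}z_0|,\quad e_0=\Log\frac{z_{-1}}{z_0},\quad e_k=\Log\frac{z_{k-1}}{z_k^2}
\]
for $1\le k\le d$. On $\Omega$ we have $e_*=r_*+O(\delta^2)$ and $e_k=r_k/z_{k-1}+O(\delta^2)$ for $0\le k\le d$. All these numbers therefore have modulus at most $1.1\delta$. Set
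\[
\zeta_d=\Log z_d,\quad\zeta_{k-1}=2\zeta_k+e_k\ \ (k\ge1),\quad\zeta_{-1}=\zeta_0+e_0 .
\]
Each $\zeta_k$ is a smooth logarithm of $z_k$ on the open $\delta$-neighborhood of $\Omega$, and $e_*=\re(\zeta_{-1}+\zeta_0)$. On that neighborhood define
\begin{align*}
\Phi&=\im\zeta_{-1}+\textstyle\sum_{k=0}^d2^{-k}\im\zeta_k,\\
\cE&=e_*^2+\textstyle\sum_{k=0}^d\lambda^k|e_k|^2+\sum_lf_l^2,\\
\Psi(w)&=-bq-\tfrac16q|q|-\tfrac1{48}|w|^2+\gamma(a-b),\\
\Theta&=\Phi+\Psi(w)-\delta^{-1/2}\cE .
\end{align*}
On $\Omega$ we have $|\zeta_k|=O(2^{d-k})$, and hence $|\Theta|=O(2^d)$.

\begin{lemma}\label{lem:gain}
Let $K\in\Omega$, let the branch $p$ be active at $K$, and let $100\gamma\le\eta\le5\delta^2$. Then
\[
\Theta(K+\eta\nabla p(K))-\Theta(K)\ge\delta\gamma^2\eta .
\]
\end{lemma}

\begin{proof}
Write $\Delta$ for the change during the step. The step has length $O(\delta^2)$, so $\Delta\zeta_k=\Delta z_k/z_k+O(|\Delta z_k|^2)$. Note that $\Theta$ does not depend on $s$.

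\emph{(a) The wall $\phi=\langle\sigma,r_k\rangle$ with $k\ge1$.} Here $\Delta z_{k-1}=-\eta\sigma$ and $\Delta z_k=2\eta\sigma\bar z_k$. Put $\sigma'=\sigma/z_{k-1}$. Up to errors $O(\delta\eta)$,
\[
\Delta\zeta_{k-1}=-\eta\sigma',\quad\Delta\zeta_k=2\eta\sigma',\quad\Delta e_k=-5\eta\sigma' .
\]
The leading terms cancel in $\Phi$, so $\Delta\Phi=O(2^{-k}\delta\eta)$. By \eqref{eq:act}, $\langle\sigma',e_k\rangle=\delta+O(\delta^2)$.

Up to the same errors, $e_{k+1}$ changes by at most $2\eta$ if $k<d$, and so does $e_{k-1}$ if $k\ge2$. If $k=1$, each of $e_0,e_*$ changes by at most $\eta$. No other term of $\cE$ changes. Since $2\lambda+2/\lambda=13/3$,
\[
\Delta\cE\le2\lambda^k\delta\eta\bigl(-5+1.1\cdot\tfrac{13}3+O(\delta)\bigr)\le-0.4\lambda^k\delta\eta .
\]
Finally, $\Delta\Psi=0$ for $k\ge2$ and $\Delta\Psi=O(\delta\eta)$ for $k=1$. Therefore
\begin{equation}\label{eq:wall}
\Delta\Theta\ge\bigl(0.4\,\delta^{-1/2}-O(1)\bigr)\lambda^k\delta\eta\ge\delta\gamma^2\eta .
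\end{equation}

\emph{(b) The walls $\langle\sigma,r_0\rangle$, $\pm r_*$ and $\pm f_l$.} Up to errors $O(\delta\eta)$, the first has $\Delta\zeta_0=-\Delta\zeta_{-1}=\eta\sigma/z_{-1}$, and the second has $\Delta\zeta_0=\Delta\zeta_{-1}=\mp\eta$. In both cases $\Delta\Phi$ and $\Delta\Psi$ are $O(\delta\eta)$. To leading order, the first changes only $e_0,e_1$, and the second only $e_*,e_1$. As in (a),
\[
\Delta\cE\le2\delta\eta\bigl(-2+1.1\lambda+O(\delta)\bigr)\le-\delta\eta .
\]
The third has $\Delta\Phi=\Delta\Psi=0$ and $\Delta\cE\le-\delta\eta$. So \eqref{eq:wall} holds with $k=0$.

\emph{(c) The branches containing $\langle g_i,w\rangle$.} Put $\ell=\gamma\eta$ for the motor terms with $i=2,3$, and $\ell=\eta$ otherwise. Then $\Delta h=-\ell g_iz_0$ and $\Delta z_0=-\ell\bar g_ih$, so
\[
\Delta w=-\ell g_i+O(\delta\ell),\qquad\Delta\zeta_0=-\ell\bar g_iw+O(\delta\ell|w|).
\]
The motion of $z_0$ changes $\cE$ by $O(\delta\ell|w|)$. A motor term also moves $z_d$ by $\delta^2\eta$, which changes $\Theta$ by $O(\delta^2\lambda^d\eta)=O(\delta^2\gamma\ell)$. Since $|\nabla\Psi(w)|=O(|w|+\gamma)$, we obtain
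\begin{equation}\label{eq:W}
\Delta\Theta=W+O\bigl(\delta^{1/2}\ell(|w|+\ell+\gamma)\bigr),
\end{equation}
where $W=\Psi(w-\ell g_i)-\Psi(w)-\ell\im(\bar g_iw)$. We claim that
\begin{equation}\label{eq:claim}
W\ge\ell(|w|+\ell+\gamma)/100 .
\end{equation}

Let $i=1$. Activity gives $a\ge\gamma V\ge-\gamma a$, so $a\ge0$. The change of $-bq$ cancels $-\ell\im w$, leaving
\[
W=\tfrac13\int_0^\ell|q-t|\,dt+\tfrac1{48}(2a\ell-\ell^2)-\gamma\ell .
\]
The integral is at least $\ell^2/4$ and at least $\ell|q|-\ell^2/2$. Averaging these bounds with weights $7/8$ and $1/8$ shows that it is at least $\ell(\ell+|q|)/8$. Hence
\[
W\ge\ell\bigl(\tfrac1{24}(|q|+a)+\tfrac1{48}\ell-\gamma\bigr).
\]
Since $|w|\le2|a|+|q|$ and $\ell\ge100\gamma$, this gives \eqref{eq:claim}.

Let $i\in\{2,3\}$. Activity gives $\langle g_i,w\rangle=V$, so $q\ge0$ if $i=2$ and $q\le0$ if $i=3$. The partial derivatives
\begin{align*}
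\Psi_a&=-b-\tfrac13|q|-\tfrac1{24}a+\gamma,\\
\Psi_b&=-b-q-\tfrac13|q|-\tfrac1{24}b-\gamma
\end{align*}
are Lipschitz. Thus, up to $O(\ell)$, the ratio $W/\ell$ equals
\begin{align*}
-\Psi_b+a&=\tfrac73|q|+\tfrac1{24}V+\gamma&&(i=2),\\
2\Psi_a+\Psi_b+2b-a&=|q|+\tfrac1{24}V+\gamma&&(i=3).
\end{align*}
For a motor term, $\gamma V=\max\{a,\gamma V\}\ge0$ and $\ell\le5\delta^2\gamma$. For a wall, \eqref{eq:act} gives $V>0$ and $|w|\ge\delta/3$, so $\ell\le15\delta|w|$. In both cases $\ell=O(\delta(|w|+\gamma))$ and $|w|\le3|q|+2V$. Hence $W/\ell\ge|w|/48+\gamma-O(\ell)$, and \eqref{eq:claim} follows.

Finally, \eqref{eq:W} and \eqref{eq:claim} give $\Delta\Theta\ge\gamma\ell/200\ge\delta\gamma^2\eta$.
\end{proof}

\emph{Step 4: the plant.} Fix $\delta$ and apply Lemma~\ref{lem:real}. For small $\tau$, Step~2 gives the regularity and the bounds on $n_x$, $J^\star$ and $\cK$ in the theorem. On $\cK$ we also have
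\[
|\Theta|=O(2^d),\quad\mu^\tau\le2\delta^2,\quad|s|\le2\delta^2,\quad|\partial_sp_i^\tau|\ge\tfrac45 .
\]
Moreover, for small $\tau$,
\begin{equation}\label{eq:pert}
\Theta(K+\eta\nabla p_i^\tau(K))-\Theta(K)\ge\tfrac12\delta\gamma^2\eta
\end{equation}
whenever $K\in\cK$, $p_i^\tau$ is active at $K$, and $\eta\in[100\gamma,5\delta^2]$. Otherwise, counterexamples with $\tau\to0$ would have a subsequence with $i$ fixed and $(K,\eta)$ convergent. In the limit $K\in\Omega$ and $p_i$ is active, so continuity of $\Theta$ would contradict Lemma~\ref{lem:gain}. Fix such a $\tau$.

Suppose that $K_0,\dots,K_T\in\cK$, and let $t<T$. The $s$-coordinate of \eqref{eq:asc} gives $\frac45\eta_t\le4\delta^2$. Also $\eta_t\ge\alpha_t/(4\delta^4)\ge100\alpha_t\ge100\gamma$. So \eqref{eq:pert} applies to each step, and summing gives
\[
50\,\delta\,(2/3)^d\,(5/6)^d\,T\le\Theta(K_T)-\Theta(K_0)=O(2^d).
\]
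Thus $T=O(3.6^d/\delta)$, which proves the theorem. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:budget}}

As in classical lower bounds \cite{Nes}, each step uses a new coordinate. Set $\mu_0=1$, $\eta_t=\alpha_t/\mu_t^2$ and $\mu_{t+1}=\mu_t-\eta_t^2$, and stop at the first $k$ with $\mu_k\le0$. Since $\eta_t\ge\alpha_t$, we have $k\le T+1$. Redefine $\mu_k=\mu_{k-1}-\frac32\eta_{k-1}^2<0$. Let $e_0,\dots,e_{k-1}$ be the standard basis of $\RR^k$, let $e_k=0$, and put $x_t=\sum_{i<t}\eta_ie_i$. For $t<k$ we have $\|x_t\|^2=1-\mu_t<1$.

For $K\in\RR^{(k+1)\times(k+1)}$, let $a,b\in\RR^k$ be its first row and first column without the entry $K_{11}$. Take the branches
\[
p_t=\mu_t+e_t^\tr(a+b)+2(a-x_t)^\tr(b-x_t),\quad0\le t\le k,
\]
omitting $p_k$ if $\|x_k\|>4$. Add the affine branches $2\pm K_{il}$, $2-e^\tr a$ and $2-e^\tr b$. Here $e$ ranges over a finite set of unit vectors with $\max_ee^\tr x\ge\|x\|/2$ for all $x$. All branches are admissible, and $\Omega$ is compact. On $\Omega$ we have $\|a\|,\|b\|\le4$, so the gradients have norm at most $17\sqrt2<25$. The Hessians have norm at most $2$.

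Let $X_s$ be the matrix with $a=b=x_s$ and all other entries zero. For $s<k$ we have $p_s(X_s)=\mu_s$, and every other branch is strictly larger at $X_s$. Indeed, the affine branches exceed $1$, and $p_t(X_s)\ge\mu_t>\mu_s$ for $t<s$. For $t>s$,
\[
p_t(X_s)=\mu_t+2\textstyle\sum_{s\le i<t}\eta_i^2>\mu_s .
\]
Furthermore, $X_s+\alpha_s\mu_s^{-2}\nabla p_s(X_s)=X_{s+1}$. Finally $\mu(X_k)<0$, through $p_k$ if it is present and through an affine branch otherwise.

Apply Lemma~\ref{lem:real} with $K_0=X_0$. By induction on $s$, the iterate $K_s$ tends to $X_s$ as $\tau\to0$ for $s\le k$, and $p_s^\tau$ is the only active branch at $K_s$ for $s<k$. Hence $J(K_0)\to1$, and $K_k\notin\cK$ for small $\tau$. \hfill$\square$

\section{Step Sizes That Preserve Stability}\label{sec:upper}

\subsection{Guarantees and their sharpness}

Consider any plant satisfying Assumption~\ref{as}. Fix $K_0\in\cK$ and $\Gamma>0$, and put $\nu=J(K_0)+\Gamma$. Choose $L,m,r>0$ so that subgradients on $\cK_\nu$ have norm at most $L$, the cost is $m$-weakly convex on convex subsets of $\cK_\nu$, and $\cK_\nu$ lies in a ball of radius $r$. Let $\rho=\max\{2m,16L^2/\Gamma\}$.

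\begin{theorem}[Bounded cost]\label{thm:safe}
There is an absolute constant $c$ such that, for any choice of Clarke subgradients, all iterates of \eqref{eq:sg} lie in $\cK_\nu$ if either
\[
\text{(i)}\ \sum_t\alpha_t^2\le\frac{\Gamma}{4\rho L^2}\quad\text{or}\quad
\text{(ii)}\ \sup_t\alpha_t\le\frac{(2n_x)^{-cN}\,\Gamma^2}{\rho L^2r^2}.
\]
\end{theorem}

Part (i) is a routine localization of the Moreau envelope argument of \cite{DD}. It verifies the assumption of \cite[Th.~3]{WLZ} for the steps $\beta/\sqrt{T+1}$ when $\beta^2\le\Gamma/(4\rho L^2)$. Part (ii) uses the algebraic structure of the $\Hinf$ cost.

We can now answer both questions of Section~\ref{sec:prelim}. Call a schedule \emph{safe} for a class of plants and initial gains if every run of \eqref{eq:sg} on that class stays in $\cK$.

\begin{corollary}\label{cor}
Fix $\kappa\ge\max\{\kappa_0,25\}$, and consider the class of $\kappa$-regular plants with $J(K_0)\le\kappa$.
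\begin{enumerate}
\item Some positive multiple of a schedule $(\alpha_t)_{t\ge0}$ is safe for this class if and only if $\sum_t\alpha_t^2<\infty$.
\item Restrict the class to plants with at most $N$ gain entries, at most $\kappa N$ states, and $\cK$ in a ball of radius $\kappa\sqrt N$. As $N\to\infty$, the supremum $\bar\alpha(N)$ of the safe constant step sizes satisfies
\[
e^{-O(N\log N)}\le\bar\alpha(N)\le e^{-\Omega(N)} .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:safe} with $\Gamma=1$ and $L=m=\kappa(\kappa+1)^2$ gives sufficiency in 1) and the lower bound in 2). If $\sum_t\alpha_t^2=\infty$, Theorem~\ref{thm:budget} applies to an initial segment of any positive multiple. Theorem~\ref{thm:main} with $d=\lfloor(N-10)/4\rfloor$ and an optimal $K_0$ gives the upper bound in 2).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:safe}}

For $\epsilon>0$, consider the set of nearly critical values
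\[
\mathcal V_\epsilon=\{J(K)\mid J(K)<\nu,\ \mathrm{dist}(0,\partial J(K))\le\epsilon\}.
\]
The next lemma is a version of Yomdin's quantitative Sard theorem \cite{Yom} for the nonsmooth cost $J$. It is proved in Appendix~\ref{app:sard}.

\begin{lemma}\label{lem:sard}
There is an integer $E\le(2n_x)^{c_1N}$, with $c_1$ an absolute constant, such that for every $\epsilon>0$ the set $\mathcal V_\epsilon$ is covered by $E$ closed intervals of length $E\epsilon r$.
\end{lemma}

Write $J_0=J(K_0)$ and $J_\rho(K)=\min_X\{J(X)+\frac\rho2\|X-K\|_F^2\}$, and let $\hat K$ denote a minimizer. The function $\min\{J,\nu\}$ is continuous on the whole space, locally $L$-Lipschitz on $\{J<\nu\}$, and constant elsewhere. It is therefore $L$-Lipschitz. In particular $r\ge\Gamma/L$.

Suppose that $J(K)\le J_0+3\Gamma/4$. Then the ball of radius $\Gamma/(4L)$ about $K$ lies in $\cK_\nu$, and
\[
\tfrac\rho2\|K-\hat K\|_F^2\le J(K)-J(\hat K)\le L\|K-\hat K\|_F .
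\]
So $\hat K$ lies in that ball, and $J(K)-J_\rho(K)\le L^2/(2\rho)\le\Gamma/32$. For $G\in\partial J(K)$, weak convexity gives $\langle G,\hat K-K\rangle\le-\frac\rho4\|K-\hat K\|_F^2$. Put $\hat G=\rho(K-\hat K)$, which belongs to $\partial J(\hat K)$. Using $\hat K$ as a trial point yields
\begin{equation}\label{eq:dd}
J_\rho(K-\alpha G)\le J_\rho(K)-\tfrac\alpha4\|\hat G\|_F^2+\tfrac\rho2\alpha^2L^2 .
\end{equation}

We prove by induction that
\[
J(K_t)\le J_0+\tfrac34\Gamma,\qquad J_\rho(K_t)\le J_0+\tfrac12\Gamma .
\]
Both bounds hold at $t=0$. If they hold at $t$ and $\alpha_tL^2\le\Gamma/8$, then $J(K_{t+1})\le J_0+(\frac12+\frac1{32}+\frac18)\Gamma$, which is the first bound at $t+1$. It remains to check $\alpha_tL^2\le\Gamma/8$ and the second bound.

Under (i), the former follows from $\rho\ge16L^2/\Gamma$, and the latter follows by summing \eqref{eq:dd}.

Under (ii), put $\epsilon=\Gamma/(4E^2r)\le L/(4E^2)$ and $\ell=\Gamma/(8E)$. The intervals of Lemma~\ref{lem:sard} have total length at most $\Gamma/4$. Hence $[J_0,J_0+\Gamma/2]$ contains an interval $(v,v+\ell)$ disjoint from $\mathcal V_\epsilon$. For large enough $c$, condition (ii) implies $\alpha_t\le\epsilon^2/(2\rho L^2)$. Then both $\alpha_tL^2$ and $\frac\rho2\alpha_t^2L^2$ are at most $\epsilon^2/(2\rho)\le\ell/4$.

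We maintain the stronger bound $J_\rho(K_t)\le v+3\ell/4$. If $J_\rho(K_t)\le v+\ell/2$, it persists by \eqref{eq:dd}. Otherwise $\|\hat G_t\|_F>\epsilon$, for if not,
\[
J(\hat K_t)=J_\rho(K_t)-\|\hat G_t\|_F^2/(2\rho)
\]
would lie in $\mathcal V_\epsilon\cap(v,v+\ell)$. In that case \eqref{eq:dd} gives $J_\rho(K_{t+1})\le J_\rho(K_t)$. \hfill$\square$

\begin{remark}[Role of the weak PL inequality]
Suppose that the weak PL inequality of \cite[Th.~2]{WLZ} holds on $\cK_\nu$ with a uniform constant $c_{\rm PL}$. For $\epsilon=\min\{c_{\rm PL}\Gamma,L\}/4$, the set $\mathcal V_\epsilon$ then misses $(J_0+\Gamma/4,J_0+\Gamma/2)$. The same argument shows that all steps below $\epsilon^2/(2\rho L^2)$ keep the iterates in $\cK_\nu$, with no exponential factor.
\end{remark}

\section{Conclusion}\label{sec:concl}

Lipschitz and weak convexity bounds do not determine a step size that keeps the subgradient method stabilizing in static output-feedback $\Hinf$ control. They give a budget for $\sum_t\alpha_t^2$, and no prescribed schedule outside the square-summable ones is safe in all dimensions. For $N$ gain entries and $O(N)$ states, under the normalization of Corollary~\ref{cor}, the largest safe constant step lies between $e^{-O(N\log N)}$ and $e^{-\Omega(N)}$. It remains open whether the logarithm can be removed, and whether the exponential obstruction persists for plants with bounded matrices and $B_w=I$.

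\appendix

\subsection{Proof of Lemma~\ref{lem:real}}\label{app:real}

Here constants in $O(\cdot)$ may depend on everything except $\tau$, and ``analytic'' means real analytic.

\emph{Construction.} Choose distinct points $\xi_1,\dots,\xi_M$ and $\zeta_1,\dots,\zeta_{2N}$ on the open upper unit semicircle. Let $E_1,\dots,E_{2N}$ be the standard basis matrices of $\RR^{n_y\times n_u}$ and their negatives. With the data \eqref{eq:adm} of $p_i$, put $U_i=u_i+j\tau u_i'$ and $V_i=v_i+j\tau v_i'$.

The state consists of $x^1,\dots,x^M\in\mathbb C\cong\RR^2$ and a register holding the last $n_h=2M+8N$ inputs. Writing $\mathsf u_t$ for the input, let
\begin{align*}
x^i_{t+1}&=\xi_i\bigl[(1-\tau^3c_i)x^i_t+j\tau V_i^\tr\mathsf u_t\bigr],\\
y_t&=2\tau\textstyle\sum_i\re(U_ix^i_t)+\sum_{k=1}^{n_h}H_k\mathsf u_{t-k}.
\end{align*}
The transfer function $P(z)=C(zI-A)^{-1}B$ is the sum of $H(z)=\sum_kH_kz^{-k}$, the terms
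\begin{equation}\label{eq:pole}
\frac{j\tau^2\xi_iU_iV_i^\tr}{z-\xi_i(1-\tau^3c_i)},
\end{equation}
and the same terms with conjugated coefficients. We determine $H$ by
\[
H(\xi_i)=j\tau S_i,\qquad P(\zeta_l)=0,\qquad\zeta_lP'(\zeta_l)=\vartheta E_l .
\]
Together with their conjugates, these are $n_h$ Hermite conditions on each entry of $zH(z)$, a polynomial of degree less than $n_h$ in $z^{-1}$. The solution is unique, real, and analytic in $\tau$ near $0$. At $\tau=0$ it equals $\vartheta\hat H$, where $\hat H$ does not depend on $\vartheta$ and $\hat H(\xi_i)=0$. Fix $\vartheta>0$ so small that $\|\vartheta K\hat H(z)\|\le1/2$ for $K\in\BB$ and $|z|\ge1$.

The matrix $C$ has full row rank, since $a^\tr C=0$ implies $a^\tr E_l=0$ for all $l$.

\emph{The stabilizing set.} The characteristic polynomial of $A_K$ is $\chi_K(z)=\chi_0(z)\det(I-KP(z))$. Hence
\[
\re\frac{\zeta_l\chi_K'(\zeta_l)}{\chi_K(\zeta_l)}=\re\frac{\zeta_l\chi_0'(\zeta_l)}{\chi_0(\zeta_l)}-\vartheta\,\mathrm{tr}(KE_l).
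\]
The left side is the sum of $\re[\zeta_l/(\zeta_l-\lambda)]$ over the eigenvalues $\lambda$ of $A_K$, so it is positive for $K\in\cK$. The first term on the right is bounded as $\tau\to0$. Thus $\cK$ lies in a closed ball $\BB'\supset\BB$ independent of $\tau$.

At $\tau=0$, the matrix $A_K$ is block diagonal. Its blocks are the rotations $\xi_i$ and a register block with characteristic polynomial $z^{n_un_h}\det(I-\vartheta K\hat H(z))$. So $\xi_i$ is a simple eigenvalue for every $K$. It continues to a simple eigenvalue $\lambda_i(\tau,K)$, analytic for small $|\tau|$ and $K$ near $\BB'$.

Let $P_i$ be $P$ without the term \eqref{eq:pole}. The rank-one determinant formula gives
\[
\lambda_i/\xi_i=1-\tau^3c_i+j\tau^2V_i^\tr\bigl(I-KP_i(\lambda_i)\bigr)^{-1}KU_i .
\]
Since $P_i(\lambda_i)\to0$, this shows $\lambda_i=\xi_i+O(\tau^2)$, and then $P_i(\lambda_i)=j\tau S_i+O(\tau^2)$. Substituting,
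\[
\lambda_i/\xi_i=1+j\tau^2v_i^\tr Ku_i-\tau^3p_i(K)+O(\tau^4).
\]
Therefore $q_i:=(1-|\lambda_i|)/\tau^3$ is analytic in $(\tau,K)$ and equals $p_i$ at $\tau=0$.

As $\mu<0$ on the compact set $\BB'\setminus\mathrm{int}\,\BB$, we get $\cK\subset\mathrm{int}\,\BB$ for small $\tau>0$. On $\BB$, the choice of $\vartheta$ keeps all eigenvalues other than the $\lambda_i,\bar\lambda_i$ in a fixed disk of radius less than one. Thus $\cK=\{K\in\BB\mid\min_iq_i>0\}$, and this set is nonempty.

\emph{The cost.} By conjugation it suffices to consider $\omega\in[0,\pi]$. For $K\in\BB$ and $\omega$ in a small closed interval $I_i$ centered at $\arg\xi_i$, write
\[
\bT(K,\omega)=\tau^3X_i(\tau,K,\omega)/(e^{j\omega}-\lambda_i),
\]
where $X_i$ is analytic. At $\tau=0$ and $\omega=\arg\xi_i$, the matrix $X_i$ has blocks $\Pi_i$ and $KC\Pi_i=0$, where $\Pi_i$ is the spectral projector of $\xi_i$. It is an orthogonal projector of rank one, because a rotation is normal. We can therefore fix $I_i$ so that, for small $\tau$, the singular value $s_i=\sigma_{\max}(X_i)$ is simple, analytic, and in $[3/4,3/2]$.

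Let $K\in\cK$. At $\omega=\arg\lambda_i$ we have $\sigma_{\max}(\bT)=s_i/q_i$, which is bounded away from zero. Outside the intervals $I_i$ we have $\sigma_{\max}(\bT)=O(\tau^3)$, so every peak lies in some $I_i$. A maximizer over $I_i$ satisfies $|e^{j\omega}-\lambda_i|\le2\tau^3q_i$. It therefore has the form $\omega=\arg\lambda_i+\tau^3q_it$ with $|t|\le2$. For such $\omega$, we have $\sigma_{\max}(\bT)=F_i/q_i$, where
\[
F_i(\tau,K,t)=\frac{s_i(\tau,K,\arg\lambda_i+\tau^3q_it)}{\sqrt{1+|\lambda_i|\,t^2\,\mathrm{sinc}^2(\tau^3q_it/2)}}
\]
and $\mathrm{sinc}\,x=(\sin x)/x$.

This formula is analytic for all $K\in\BB$, whatever the sign of $q_i$. At $\tau=0$ it equals $(1+t^2)^{-1/2}$, which has a unique and nondegenerate maximum. By the implicit function theorem, $\bar F_i=\max_{|t|\le2}F_i$ is analytic in $(\tau,K)$, and it equals $1$ at $\tau=0$. Put $p_i^\tau=q_i/\bar F_i$. Then $p_i^\tau\to p_i$ in $C^2(\BB)$, and $\max_{\omega\in I_i}\sigma_{\max}(\bT)=1/p_i^\tau$ on $\cK$. This proves 1).

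For a peak $(\omega,a,b)$ at $K$ with $\omega\in I_i$, the function $\re(a^\her\bT(\cdot,\omega)b)$ is at most $1/p_i^\tau$ on $\cK$ and equals $J(K)$ at $K$. So $p_i^\tau$ is active and the two gradients agree at $K$. This proves 2).

The first claim of 3) follows from uniform convergence on $\BB$. For the second, note that $J=\max_i1/p_i^\tau$ and that every $p=p_i^\tau$ is at least $1/\nu$ on $\cK_\nu$. The claim then follows from $\nabla(1/p)=-\nabla p/p^2$ and $\nabla^2(1/p)\succeq-\nabla^2p/p^2$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:sard}}\label{app:sard}

We use the following bounds of Milnor \cite{Mil} and of D'Acunto and Kurdyka \cite{DK}. Suppose the zero set of a real polynomial of degree at most $n$ in $k$ variables, where $n,k\ge2$, lies in a ball of radius $r$. Then it has at most $n^{c_2k}$ connected components, and any two points of one component are joined in it by a curve of length at most $n^{c_2k}r$. Here $c_2$ is an absolute constant.

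\emph{A polynomial vanishing on the graph of $J$.} Let $Y=e^{j\omega}I-A_K$. The determinant
\[
f=\det\bigl[v^2Y^\her(B_wB_w^\tr)^{-1}Y-Q-C^\tr K^\tr RKC\bigr]
\]
is real and even in $\omega$. It is thus a polynomial of degree $O(n_x)$ in $(K,v,x)$, where $x=\cos\omega$. For $K\in\cK$ and $v>0$, it vanishes exactly when $v$ is a singular value of $\bT(K,\omega)$.

For each irreducible factor $f_i$ of $f$, put $D_i=f_i$ if $f_i$ does not involve $x$, and otherwise put
\[
D_i=f_i|_{x=1}\cdot f_i|_{x=-1}\cdot\mathrm{Res}_x(f_i,\partial_xf_i).
\]
The resultant is nonzero by irreducibility. The other two factors are nonzero because $f$ has no zero with $v=0$. So $D(K,v)=\prod_iD_i$ is a nonzero polynomial of degree $O(n_x^2)$.

We have $D(K,J(K))=0$ for all $K\in\cK$. Otherwise, a peak frequency would give a simple root $x\in(-1,1)$ of some $f_i(K,J(K),\cdot)$. This root would persist for $v$ slightly above $J(K)$, contradicting the definition of $J$.

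\emph{Nearly horizontal parts of level sets.} Let $\BB_r\supset\cK_\nu$ be a closed ball of radius $r$. Every small $\theta>0$ is a regular value of $D^2$. For such $\theta$, let $Z_\theta$ be the set of $(K,v)\in\BB_r\times[0,\nu]$ with
\[
D^2=\theta,\qquad\|\nabla_KD\|_F^2\le4\epsilon^2(\partial_vD)^2 .
\]
On $Z_\theta$ we have $\partial_vD\ne0$. Hence $|\dot v|\le2\epsilon\|\dot K\|_F$ almost everywhere along any Lipschitz curve in $Z_\theta$.

Turn the three polynomial inequalities that define $Z_\theta$ into equations with squared slack variables. Rescale $v$ and the slack variables to lie in $[-r,r]$, and sum the squares of all equations. This exhibits $Z_\theta$ as the image of the zero set of one polynomial of degree $O(n_x^2)$ in $N+4$ variables, inside a ball of radius $3r$. By the quoted bounds, the $v$-projection of $Z_\theta$ is covered by $E$ closed intervals of length $E\epsilon r$, where $E\le(2n_x)^{c_1N}$ depends on neither $\theta$ nor $\epsilon$.

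\emph{Passing to the limit.} Let $v_0=J(X)<\nu$, and let $G\in\partial J(X)$ satisfy $\|G\|_F\le\epsilon$. Take a small closed ball $U$ about $X$ inside $\{J<\nu\}$, and put $\mathcal S=\{(K,v)\mid K\in U,\ J(K)\le v\le\nu\}$. By weak convexity, $(X,v_0)$ is the unique minimizer on $\mathcal S$ of
\[
\psi(K,v)=v-\langle G,K-X\rangle+m\|K-X\|_F^2 .
\]
The set $\{D\ne0\}$ is dense in $\mathcal S$. So the minimizers of $\psi$ on $\mathcal S\cap\{D^2\ge\theta\}$ converge to $(X,v_0)$ as $\theta\to0$. They avoid the graph of $J$, and are therefore interior points of $\mathcal S$ for small $\theta$.

Since $\partial_v\psi=1$, the constraint $D^2\ge\theta$ holds with equality at these points, and $\nabla D$ is parallel to $\nabla\psi=(-G+o(1),1)$. They thus lie in $Z_\theta$ for all small $\theta$. Choose a sequence $\theta\to0$ along which the $E$ covering intervals converge. The limit intervals cover every such $v_0$, and hence cover $\mathcal V_\epsilon$. \hfill$\square$

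\end{document}
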